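# THE SPAN, NOT THE RESIDUAL: AN EXACT ERROR FORMULA AND MINIMAX TIMESTEP SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual-guided sampling splits the acceleration of a generative flow into a part in the span of state and velocity and a residual. It uses the residual to bound the error and to place timesteps. We show that the part in the span suffices for both tasks. Error is measured backward, as the change of seed that makes the Euler sampler return the output of the exact flow. For every data distribution with finite second moment, the mean square of this error plus explicit nonnegative terms equals a linear functional of the denoising loss curve. The same curve gives the best state-velocity coefficients in closed form. In particular, relative steps of size $\eta$ incur error at most $\eta\sqrt{\mathcal I}$, where $\mathcal I$ is the mutual information between the data and its least noisy version. No Lipschitz constant, dimension or support radius appears. The formula yields a cube-root schedule that is minimax optimal for Euler up to a universal constant, and its guarantee carries over to Heun and to a one-leg Adams–Bashforth method. In contrast, for every step budget there are data on which the residual-based schedule makes Euler collapse while the uniform grid is accurate.

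## 1 INTRODUCTION

A deterministic flow sampler turns a Gaussian seed into a sample with a few dozen network evaluations, in thousands of dimensions. Existing error bounds say little in this regime. General trajectory bounds are exponential in a Lipschitz constant, and total-variation bounds for general data require more steps than dimensions. Schedules are therefore chosen by search or from a local proxy for the error.

Residual-guided sampling (Anonymous, 2027; RGS below) sets out to derive the schedule from a bound. It fits the acceleration by $A(t)z+B(t)v$, bounds the global error through the unfitted residual, and minimizes that bound over grids. Three difficulties remain. The Lipschitz constant in the bound is unknown and is tuned on FID. The coefficients and residual profile require about 345 GPU-hours of Jacobian-vector products on ImageNet. Reuse of the schedule by other integrators has no guarantee. All three lead to one question: which measurable quantity controls the discretization error for arbitrary data?

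We answer this question for the backward error. The controlling quantity is the projection of the acceleration onto the state-velocity span, and this projection is determined by the denoising loss. Our main result is an exact identity (Theorem 2). For a grid with relative steps at most $\eta$ in the signal-to-noise amplitude, it implies

$$\mathbb E\,|\text{backward error}|^2\le\eta^2\,\mathcal I(\text{data};\text{final noisy state}).$$

For 8-bit images of any resolution, the root-mean-square error per coordinate is thus at most $2.4\eta$. We then derive the minimax schedule (Theorem 5), extend its guarantee to other solvers (Theorem 6), and show that scheduling by the residual can fail completely (Theorem 7).

## 2 RELATED WORK

For general data, deterministic samplers reach total-variation error $\varepsilon$ in $\tilde O(d/\varepsilon)$ steps (Li et al., 2024), and $d$ can be replaced by an intrinsic dimension (Liang et al., 2025). Sharp Wasserstein rates are known under weak log-concavity (Stéphanovitch, 2026). For stochastic samplers, Aghapour et al. (2026) use the loss curve to obtain entropy bounds and loss-adaptive schedules. That approach relies on injected noise. We obtain a loss-curve formula for the deterministic sampler, in a different metric.

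Schedules have been built from acceleration profiles (Gupta et al., 2026; Anonymous, 2027) and optimized for Gaussian targets (Becker et al., 2026). Tong et al. (2025) learn a grid while allowing the seed to move inside a small ball. The backward error is the radius needed for an exact match. Kim et al. (2026) identify the out-of-span component as a floor on local error. Our bound concerns the accumulated error and does not involve that component.

The closest structural results concern convexity. Verbii (2026) treats an inverse DDIM step as a convex program. The preprint arXiv:2612.43481 proves that each step is a diffeomorphism and gives a density-ratio identity involving the KL divergence between successive posteriors. Our energy argument adapts the first-order estimates for nonsmooth gradient flows of Rulla (1996) and Nochetto et al. (2000), using the three-point identity of Chen & Teboulle (1993). The additional ingredient is an exact evaluation of the posterior's drift along the probability flow (Lemma 9).

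## 3 METHOD

### 3.1 PROBLEM SETTING: BACKWARD ERROR

Let $X\sim\mu$ on $\mathbb R^d$ with $m_2:=\mathbb E|X|^2<\infty$, and let $\xi$ be an independent standard Gaussian. Any conditioning variable is held fixed. For an interpolant $\alpha(t)X+\sigma(t)\xi$ with state $z$, use the coordinates $s=\alpha/\sigma$ and $y=z/\sigma$. Let $p_s$ be the density of $Y_s=sX+\xi$. The posterior of $X$ is

$$\pi_{y,s}(du)\propto\exp\big(s\langle y,u\rangle-s^2|u|^2/2\big)\,\mu(du).$$

Write $D(y,s)$ for its mean and $\Sigma(y,s)$ for its covariance. Then $\nabla_yD=s\Sigma\succeq0$ and $\nabla\log p_s=sD-y$. The exact sampling flow is

$$y'(s)=D(y(s),s),\qquad y(s)\sim p_s. \tag{1}$$

It exists almost surely and has these marginals because $D$ is smooth for $s>0$, $\mathbb E|D(Y_s,s)|^2\le m_2$, and $\partial_sp_s+\operatorname{div}(p_sD)=0$ (Ambrosio et al., 2008, Proposition 8.1.8). Its seed is $Z:=y(0)\sim\mathcal N(0,I)$. Along a trajectory we write $\pi_s,D_s,\Sigma_s$.

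The loss curve and the mutual information are

$$M(s):=\mathbb E|X-D(Y_s,s)|^2,\qquad\mathcal I(s):=\operatorname{Ent}(p_s)-\operatorname{Ent}(p_0),$$

where Ent is differential entropy. The optimal noise-prediction loss is $s^2M(s)\le d$. We use the identities

$$\mathcal I'(s)=sM(s),\qquad M'(s)=-2s\,\mathbb E\|\Sigma_s\|_F^2 \tag{2}$$

(Guo et al., 2005; Payaró & Palomar, 2009), and the elementary moments

$$\mathbb E|y(s)|^2=d+s^2m_2,\qquad\mathbb E\langle y(s),D_s\rangle=sm_2,\qquad\mathbb E|D_s|^2=m_2-M(s). \tag{3}$$

Let $\mathcal T=\{0<s_0<\dots<s_N\}$ be a grid, indexed in sampling order, with $h_n=s_{n+1}-s_n$. The Euler step is

$$T_n(y):=y+h_nD(y,s_n). \tag{4}$$

This is deterministic DDIM (Song et al., 2021). For rectified flow (Liu et al., 2023), where $s=(1-t)/t$ and $v=(z-D)/t$, it is also exactly Euler's method in $t$.

Each $T_n$ is the gradient of a strongly convex function and hence a bijection. We can therefore define

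$$\hat y_N:=y(s_N),\qquad\hat y_n:=T_n^{-1}(\hat y_{n+1}),\qquad e_n:=\hat y_n-y(s_n).$$

The *backward error* $e_0$ is the change of initial state after which Euler returns the exact sample. It is also the error of exact DDIM inversion as an encoder. We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector.

### 3.2 THE STATE-VELOCITY COEFFICIENTS IN CLOSED FORM

In these coordinates the acceleration is $D_s'$, and the state-velocity span is the span of $y(s)$ and $D_s$.

**Proposition 1** (Closed-form coefficients). *For bounded data,*

$$\mathbb E\langle D_s',y(s)\rangle=M(s),\qquad\mathbb E\langle D_s',D_s\rangle=-M'(s)/2. \tag{5}$$

*The minimizers of $\mathbb E|D_s'-Ay(s)-BD_s|^2$ are the solutions of*

$$\begin{pmatrix}d+s^2m_2&sm_2\\ sm_2&m_2-M\end{pmatrix}\begin{pmatrix}A\\B\end{pmatrix}=\begin{pmatrix}M\\-M'/2\end{pmatrix}.$$

The proof is in Appendix A.1. For the exact field, the least-squares version of the RGS head thus needs no Jacobian-vector products.

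### 3.3 THE LOSS CURVE AND GLOBAL ERROR

Define

$$\mathcal E(\mathcal T):=\sum_{n=0}^{N-1}\int_{s_n}^{s_{n+1}}(s-s_n)(s_{n+1}-s)\Big(\frac{2M(s)}{s_n}-M'(s)\Big)\,ds. \tag{6}$$

By (5), the last factor equals $2\,\mathbb E\langle D_s',\,y(s)/s_n+D_s\rangle$. This pairs the acceleration with a vector in the span, so the least-squares residual contributes nothing to $\mathcal E$.

**Theorem 2** (Exact error formula). *Let $\hat\pi_n:=\pi_{\hat y_n,s_n}$ and*

$$\begin{aligned}\mathcal D_n:={}&|e_{n+1}-e_n|^2+\iint_{s_n<\tau<r<s_{n+1}}|D_r-D_\tau|^2\,d\tau\,dr\\&+\frac2{s_n}\int_{s_n}^{s_{n+1}}\big[\mathrm{KL}(\pi_r\|\hat\pi_n)+\mathrm{KL}(\hat\pi_n\|\pi_{s_n})\big]\,dr\ \ge0.\end{aligned}$$

*For every $\mu$ with finite second moment and every grid,*

$$\mathbb E|e_0|^2+\sum_{n=0}^{N-1}\mathbb E\,\mathcal D_n=\mathcal E(\mathcal T),\qquad\text{and}\qquad\mathbb E\max_n|e_n|^2\le\mathcal E(\mathcal T). \tag{7}$$

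The proof, in Appendix A.2, does not sum norms of local defects. It charges each step for the KL divergence through which the exact posterior moves, and computes the mean of that charge.

**Corollary 3** (Information bound).

*(a) If $h_n\le\eta s_n$ for all $n$, then $\mathcal E(\mathcal T)\le\eta^2\mathcal I(s_N)$.*

*(b) Prepend an Euler step from $s=0$, and let $Z'$ be the seed from which Euler returns $y(s_N)$. Then*
$$\|Z'-Z\|_2\le\sqrt{\mathcal E(\mathcal T)}+s_0\sqrt{M(0)-M(s_0)}.$$

*(c) If instead $\hat y_{n+1}=T_n(\hat y_n)+\zeta_n$ and $\hat y_N=y(s_N)$, then $\|e_0\|_2\le\sqrt{\mathcal E(\mathcal T)}+\sum_n\|\zeta_n\|_2$.*

A geometric grid has $\eta=(s_N/s_0)^{1/N}-1$, so the error is of first order in $1/N$. For discrete data, $\mathcal I$ is at most the Shannon entropy. Part (c) covers network error and learned corrections, evaluated at the sampler's states. They enter with propagation factor one.

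For bounded data there is also a guarantee for every generated sample.

**Proposition 4** (Every seed). *Let $|X|\le\rho$ and use the nodes $S(n/N)^2$, $0\le n\le N$. For every $z'\in\mathbb R^d$, the Euler output from $z'$ equals the exact output from a seed $z$ with*
$$|z-z'|\le(|z'|+11S\rho)/N.$$

Appendices A.3 and A.4 prove these two statements.

### 3.4 MINIMAX TIMESTEP SCHEDULING

Fix the endpoints $s_0$ and $2^Js_0$. Split this range into bands $[\varsigma_j,2\varsigma_j]$, with $\varsigma_j=2^js_0$ for $0\le j<J$. Given positive numbers $w_j$, let $\mathcal P(w)$ be the set of data laws, in any dimension, whose noise-prediction loss satisfies $\varsigma_j^2M(\varsigma_j)\le w_j$ for all $j$. The population loss of any trained network supplies valid $w_j$.

Put $W=\sum_jw_j^{1/3}$. For a budget $N\ge2J$, the *cube-root schedule* divides band $j$ into

$$N_j=\big\lceil Nw_j^{1/3}/(2W)\big\rceil \tag{8}$$

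equal steps. It uses at most $N$ steps in total. Call $w$ *regular* if $1/3\le w_{j+1}/w_j\le3$ for all $j$.

**Theorem 5** (Optimality of the cube-root schedule). *On the grid (8), every $\mu\in\mathcal P(w)$ satisfies*
$$\mathbb E|e_0|^2\le3W^3/N^2.$$
*Conversely, there are universal constants $c,C_0>0$ such that, if $w$ is regular and $\min_jw_j\ge C_0$, a single $\mu\in\mathcal P(w)$ satisfies*
$$\mathbb E|e_0|^2\ge cW^3/N^2$$
*on every grid with these endpoints and at most $N$ steps.*

The proof is in Appendix A.5. The schedule has no propagation parameter to tune.

### 3.5 SAMPLER VARIANTS AND SCHEDULE TRANSFER

Take nodes $0<r_0<\dots<r_m$, steps $b_i=r_{i+1}-r_i$, and weights $\omega_i\in[0,2]$ with $\omega_0=\omega_m=0$. Set $r_{-1}=r_0$. A *look-ahead solver* is

$$x_{i+1}=x_i+b_i\,D\big(x_i+\omega_i(x_i-x_{i-1}),\ r_i+\omega_i(r_i-r_{i-1})\big). \tag{9}$$

Define its *excess* by $\theta_i:=(\omega_i+\omega_{i+1}-1)_+$. Three cases are of interest.

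- **Heun's method for (1).** Insert the midpoint of each step as a node, and let $\omega$ alternate between $0$ and $1$. The excess is zero.
- **One-leg AB2.** Take $\omega_i=1/2$ at interior nodes. On equal steps, the query points obey the usual second-order Adams–Bashforth recursion. The excess is zero.
- **Heun's method in rectified-flow time**, as used by RGS. Substituting $v=(z-D)/t$ gives the step $y+(1-\beta)h_nD(y,s_n)+\beta h_nD(T_n(y),s_{n+1})$, where $2\beta=(1+s_{n+1})/(1+s_n)$. This is (9) with the inserted node $s_n+(1-\beta)h_n$ and weight $\beta/(1-\beta)$. If $h_n\le s_n/4$, the excess is at most $3h_n/s_n$.

**Theorem 6** (Transfer). *Let the data be bounded, $b_i\le r_i$, and $4\theta_ib_i\le r_i$. There is an $x_0$ for which (9) gives $x_m=y(r_m)$, and every such choice satisfies*

$$\mathbb E|x_0-y(r_0)|^2\le C\sum_{i=0}^{m-1}(r_{i+1}-r_{i-1})^2\int_{r_{i-1}}^{r_{i+1}}\Big(\frac Ms-M'\Big)ds+Cd\sum_{i=0}^{m-1}\theta_i\frac{b_i^2}{r_i^2}, \tag{10}$$

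*where $C$ is universal. In particular, for regular $w$ and $\mu\in\mathcal P(w)$, Heun's method for (1) and one-leg AB2 have mean squared backward error at most $CW^3/N^2$ on the cube-root schedule.*

For Heun's method in rectified-flow time, the last term of (10) is $O(d\sum_n(h_n/s_n)^3)$. Its error per coordinate is therefore still of first order, uniformly in $d$. Appendix A.6 contains the proof.

### 3.6 CONNECTIONS AND SCOPE

RGS bounds the forward error, where both trajectories start from the same seed. If the rectified-flow velocity is $L$-Lipschitz, the Euler map is $e^L$-Lipschitz. Corollary 3(b) then bounds the forward $L^2$ error by $e^L\|Z'-Z\|_2$, with no residual term and no regularity assumption on the acceleration. Without a sensitivity assumption of this kind, a small backward error does not by itself bound the distance between the generated and target distributions.

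## 4 A FAILURE CASE FOR RESIDUAL SCHEDULING

Use rectified flow with the exact velocity $v$ and acceleration $a$. Call $R(t)=\mathbb E|a-A(t)z-B(t)v|$ *admissible* if $A,B$ are measurable and $R(t)\le\mathbb E|a|$ for all $t$. This includes the acceleration profile and the profile of a perfectly fitted head. With exact profiles and unrestricted nodes, the RGS scheduling problem is

$$\min_{t_{\min}=t_0\le\dots\le t_N=1}\ \max_k\ \Big[\prod_{j<k}(1+L\Delta_j)\Big]\Delta_k\int_{t_k}^{t_{k+1}}R(t)\,dt,\qquad\Delta_k=t_{k+1}-t_k. \tag{11}$$

**Theorem 7** (Failure of the residual schedule). *Fix $N\ge1$, $L_{\max}\ge0$ and $\delta\in(0,1)$. There are a data law and $t_{\min}\in(0,\delta)$ with the following properties. For every admissible $R$ and every $L\in[0,L_{\max}]$, no minimizer of (11) has a node in $(\delta,1)$. On any such grid, Euler's output is at $W_2$ distance at least*
$$(1-\delta)\sqrt{m_2}$$
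*from the exact marginal at $t_{\min}$. On the uniform grid, the distance is at most $(2/N+\delta)\sqrt{m_2}$.*

This result concerns ordinary sampling error. The construction, in Appendix A.7, adds to a Gaussian many small independent components that turn sharply at different times. Their turns add linearly in the integrated profile, although their errors add in squares. They attract every timestep while carrying almost none of the variance.

## 5 CONCLUSIONS

The component of acceleration in the state-velocity span is determined by the denoising loss. It controls the backward error of Euler sampling through an exact identity that holds for arbitrary data. The identity gives a first-order bound in terms of mutual information and a minimax schedule whose guarantee extends to other solvers. The residual is not needed for these results, and using it to schedule can be much worse than using a uniform grid.

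## REFERENCES

A. Aghapour, E. Bayraktar, and Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Residual-guided sampling: Structured acceleration and timestep scheduling. Under review at ICLR, 2027.

arXiv:2612.37978. Distribution-free regularity bounds for diffusion models.

arXiv:2612.43481. Off-support geometry of few-step diffusion and flow matching.

C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, and P. A. Parrilo. Elliptic sampling: Optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542, 2026.

K. Burrage and J. C. Butcher. Stability criteria for implicit Runge–Kutta methods. *SIAM J. Numer. Anal.*, 16, 1979.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3, 1993.

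D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

A. Gupta, S. H. Lim, A. Yu, and N. B. Erichson. Sharpen your flow: Sharpness-aware sampling for flow matching. arXiv:2605.11547, 2026.

S. Kim, S. Lee, V. Singh, and H. J. Kim. Learning to solve generative ODEs beyond the linear span. arXiv:2606.08672, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.

J. Liang, Z. Huang, and Y. Chen. Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982, 2025.

X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

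R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53, 2000.

M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 55, 2009.

J. Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. *SIAM J. Numer. Anal.*, 33, 1996.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

V. Tong, T.-D. Hoang, A. Liu, G. Van den Broeck, and M. Niepert. Learning to discretize denoising diffusion ODEs. *ICLR*, 2025.

G. Verbii. One inverse step is a convex program: Bayes-limit calibration of diffusion inversion. arXiv:2608.23094, 2026.

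## A APPENDIX

### A.1 DERIVATION OF THE COEFFICIENTS

For bounded data, $|D_s'|\le C(1+|Z|)$ on bounded ranges of $s$, so (3) may be differentiated under the expectation. Its second identity gives $\mathbb E|D_s|^2+\mathbb E\langle y(s),D_s'\rangle=m_2$. Its third gives $2\,\mathbb E\langle D_s,D_s'\rangle=-M'$. This proves (5). The linear system consists of the normal equations, whose Gram matrix is given by (3). ∎

### A.2 PROOF OF THE EXACT ERROR FORMULA

**Lemma 8** (Three-point identity). *Let $c>0$, $\pi=\pi_{q,c}$ and $\hat\pi=\pi_{\hat q,c}$. For $r>0$,*
$$c\,\langle D(\hat q,c)-D_r,\ \hat q-q\rangle=\mathrm{KL}(\pi_r\|\hat\pi)+\mathrm{KL}(\hat\pi\|\pi)-\mathrm{KL}(\pi_r\|\pi).$$

*Proof.* We have $\log(d\hat\pi/d\pi)(u)=c\langle\hat q-q,u\rangle+\text{const}$. Its mean under $\hat\pi$ is $\mathrm{KL}(\hat\pi\|\pi)$. Its mean under $\pi_r$ is $\mathrm{KL}(\pi_r\|\pi)-\mathrm{KL}(\pi_r\|\hat\pi)$. Subtract the two. ∎

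**Lemma 9** (Posterior drift). *For $0<s<r$,*
$$\mathbb E\,\mathrm{KL}(\pi_r\|\pi_s)+\frac s2\int_s^r\mathbb E|D_r-D_\tau|^2d\tau=\int_s^r\Big[\tau M(\tau)-\frac s2\big(M(\tau)+M(r)\big)\Big]d\tau.$$

*Proof.* Given the trajectory, draw $U\sim\pi_r$. Then $(U,y(r))$ has the law of $(X,Y_r)$. Let $\varphi$ be the standard Gaussian density. Since $d\pi_{y,s}/d\mu(u)=\varphi(y-su)/p_s(y)$ and $y(s)\sim p_s$,

$$\mathbb E\,\mathrm{KL}(\pi_r\|\pi_s)=\tfrac12\mathbb E|y(s)-sU|^2-\tfrac d2+\mathcal I(r)-\mathcal I(s).$$

From $y(s)=y(r)-\int_s^rD_\tau\,d\tau$ and (3),

$$\mathbb E\langle y(s),U\rangle=\mathbb E\langle y(s),D_r\rangle=rm_2-\int_s^r\mathbb E\langle D_\tau,D_r\rangle\,d\tau.$$

Also $\mathbb E|y(s)|^2=d+s^2m_2$ and $\mathbb E|U|^2=m_2$. Therefore

$$\tfrac12\mathbb E|y(s)-sU|^2-\tfrac d2=-s\int_s^r\big(m_2-\mathbb E\langle D_\tau,D_r\rangle\big)\,d\tau.$$

By (3), the last integrand equals $\frac12\big(M(\tau)+M(r)+\mathbb E|D_r-D_\tau|^2\big)$. Finally, $\mathcal I(r)-\mathcal I(s)=\int_s^r\tau M(\tau)\,d\tau$ by (2). ∎

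We now prove Theorem 2.

**Step 1: Pathwise identity.** By (1) and (4),
$$e_{n+1}-e_n=\int_{s_n}^{s_{n+1}}\big(D(\hat y_n,s_n)-D_r\big)\,dr.$$
Expand $|e_{n+1}|^2=|e_n|^2+2\langle e_{n+1}-e_n,e_n\rangle+|e_{n+1}-e_n|^2$. Apply Lemma 8 to the middle term, with $c=s_n$, $q=y(s_n)$ and $\hat q=\hat y_n$. This gives

$$|e_n|^2+|e_{n+1}-e_n|^2+\frac2{s_n}\int_{s_n}^{s_{n+1}}\big[\mathrm{KL}(\pi_r\|\hat\pi_n)+\mathrm{KL}(\hat\pi_n\|\pi_{s_n})\big]dr=|e_{n+1}|^2+\kappa_n, \tag{12}$$

where
$$\kappa_n:=\frac2{s_n}\int_{s_n}^{s_{n+1}}\mathrm{KL}(\pi_r\|\pi_{s_n})\,dr$$
depends only on the exact trajectory. Since $e_N=0$, it follows that

$$\max_n|e_n|^2\le\sum_n\kappa_n. \tag{13}$$

**Step 2: Expectation.** Integrate Lemma 9, with $s=s_n$, over $r\in[s_n,s_{n+1}]$ and exchange the integrals:

$$\mathbb E\kappa_n+\mathbb E\iint_{s_n<\tau<r<s_{n+1}}|D_r-D_\tau|^2=\int_{s_n}^{s_{n+1}}\Big[\frac{2\tau(s_{n+1}-\tau)}{s_n}-h_n\Big]M(\tau)\,d\tau. \tag{14}$$

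With $g(\tau)=(\tau-s_n)(s_{n+1}-\tau)$, the bracket equals $2g/s_n+g'$. The function $g$ vanishes at both endpoints, so integration by parts turns the right side of (14) into the $n$th term of (6). Summing (12), taking expectations and substituting (14) proves the identity in (7). The inequality follows from (13) and (14). ∎

### A.3 PROOF OF THE INFORMATION BOUND

(a) On step $n$ we have $g\le\eta^2s_n^2/4$. Since $s_n\le s$ and $M'\le0$,

$$\mathcal E\le\frac{\eta^2}4\int_{s_0}^{s_N}(2sM-s^2M')\,ds\le\eta^2\Big[\mathcal I(s_N)-\mathcal I(s_0)+\frac{s_0^2M(s_0)}4\Big].$$

The second inequality uses integration by parts and (2). Monotonicity of $M$ gives $\mathcal I(s_0)\ge s_0^2M(s_0)/2$, which proves the claim.

(b) The initial step is $y\mapsto y+s_0\mathbb EX$. Hence $Z'-Z=e_0+\int_0^{s_0}(D_r-\mathbb EX)\,dr$. Now use $\mathbb E|D_r-\mathbb EX|^2=M(0)-M(r)$.

(c) Identity (12) holds with $e_{n+1}-\zeta_n$ in place of $e_{n+1}$. Thus
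$$\|e_n\|_2^2\le(\|e_{n+1}\|_2+\|\zeta_n\|_2)^2+\mathbb E\kappa_n.$$
Backward induction gives $\|e_n\|_2\le(\sum_{k\ge n}\mathbb E\kappa_k)^{1/2}+\sum_{k\ge n}\|\zeta_k\|_2$. ∎

### A.4 PROOF OF THE BOUND FOR EVERY SEED

For bounded data, $D$ is bounded and is Lipschitz in $y$, uniformly for $s\in[0,S]$. Let $y(\cdot)$ be the solution of (1) that ends at the Euler output, and put $z=y(0)$. Both paths have length at most $S\rho$, so $|z|\le|z'|+2S\rho$.

Let $Q_\tau=\int|u|^2\pi_\tau(du)$. Differentiating the log-density of $\pi_\tau$ in $\tau$ gives

$$\mathrm{KL}(\pi_r\|\pi_s)=\int_s^r\big[\langle D_r-D_\tau,\ y(\tau)+\tau D_\tau\rangle-\tau(Q_r-Q_\tau)\big]\,d\tau.$$

Define $H(\tau)=\langle D_\tau,y(\tau)\rangle+\frac\tau2|D_\tau|^2-\tau Q_\tau+2\tau\rho^2$. We have
$$\langle D_r-D_\tau,D_\tau\rangle\le\tfrac12(|D_r|^2-|D_\tau|^2),\qquad|y(r)-y(\tau)|\le(r-\tau)\rho,\qquad Q_r\le\rho^2.$$
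These show that the integrand is at most $H(r)-H(\tau)$. Since KL is nonnegative, letting $r\downarrow s$ shows that $H'\ge0$. Therefore $\mathrm{KL}(\pi_r\|\pi_s)\le(r-s)(H(r)-H(s))$, and

$$\kappa_n\le\frac{h_n^2}{s_n}\big(H(s_{n+1})-H(s_n)\big).$$

Every step after the first has $h_n^2/s_n\le9S/N^2$. Moreover,
$$H(S)-H(0)\le2\rho|z|+3S\rho^2\le2\rho|z'|+7S\rho^2.$$
Inequality (13) holds for every solution of (1). It bounds the error at the first positive node by
$$\frac3N\big(2S\rho|z'|+7S^2\rho^2\big)^{1/2}\le\frac{|z'|+9S\rho}N.$$
The first step adds at most $2S\rho/N^2$. ∎

### A.5 PROOF OF MINIMAX OPTIMALITY

**Step 1: Upper bound.** In band $j$ we have $g\le\varsigma_j^2/(4N_j^2)$. The integral of $2M/s_n-M'$ over the band is at most $3M(\varsigma_j)$. Hence $\mathcal E\le\frac34\sum_jw_j/N_j^2\le3W^3/N^2$.

**Step 2: The hard distribution.** For data uniform on $\{\pm1\}$, the sign estimator shows that the loss is at most $2e^{-s^2/2}$. Set
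$$C_0=\sum_{i\in\mathbb Z}2\cdot3^{|i|}4^ie^{-4^i/2}<\infty.$$
Let $\mu$ have independent coordinates, of which $d_j=\lfloor w_j/C_0\rfloor\ge w_j/(2C_0)$ are uniform on $\{\pm1/\varsigma_j\}$. Regularity gives
$$\varsigma_k^2M(\varsigma_k)\le\sum_j2d_j4^{k-j}e^{-4^{k-j}/2}\le w_k,$$
so $\mu\in\mathcal P(w)$.

**Step 3: One coordinate.** Both the flow and Euler act coordinatewise. Take a coordinate of group $j$ and measure $s$ in units of $\varsigma_j$. Its equation is $y'=\tanh(sy)$, and band $j$ becomes $[1,2]$.

Condition on its seed lying in $[1,2]$, an event of fixed positive probability. Then $1\le y(s)\le2+s$. Thus $D_s'=(y+sD_s)\operatorname{sech}^2(sy)$ is positive everywhere and exceeds a universal $c_1>0$ on $[0,3]$. The defects
$$\delta_n=\int_{s_n}^{s_{n+1}}(D_r-D_{s_n})\,dr$$
are therefore nonnegative, and $\delta_n\ge\frac{c_1}2h_n\min(h_n,1)$ whenever $s_n<2$.

By the mean value theorem, $e_{n+1}+\delta_n=(1+h_n\lambda_n)e_n$ for some $\lambda_n\in[0,s_n]$. Hence

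$$e_0=\sum_n\delta_n\prod_{k\le n}(1+h_k\lambda_k)^{-1}.$$

If $s_n<2$, then $\prod_{k<n}(1+h_ks_k)\le e^2$ and $1+h_ns_n\le3\max(h_n,1)$. It follows that
$$e_0\ge c_2\sum_{n:\,s_n<2}\min(h_n,1)^2.$$
Let $N_j'$ be the number of steps meeting $(1,2)$. Their values of $\min(h_n,1)$ sum to at least one, so Cauchy–Schwarz gives $e_0\ge c_2/N_j'$.

**Step 4: Summation.** We have $\sum_jN_j'\le N+J\le2N$. By Hölder's inequality,

$$\mathbb E|e_0|^2\ge c_3\sum_j\frac{w_j}{(N_j')^2}\ge\frac{c_3W^3}{(\sum_jN_j')^2}\ge\frac{c_3W^3}{4N^2}.\qquad∎$$

### A.6 PROOF OF THE TRANSFER THEOREM

The map $x_0\mapsto x_m-x_0$ is bounded and continuous. By Brouwer's theorem, $x_0\mapsto x_m$ is onto. Below, $C$ denotes universal constants.

**Step 1: Energy inequality.** This is the algebraic-stability calculation of Burrage & Butcher (1979), run in reverse time. Let $(\hat q_i,c_i)$ be the query in (9), with posterior $\hat\pi_i$ and mean $\hat D_i$. Define
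$$q_i=y(r_i)+\omega_i\big(y(r_i)-y(r_{i-1})\big),\qquad\pi_i^*=\pi_{q_i,c_i},\qquad e_i=x_i-y(r_i).$$
Put $G_i=e_{i+1}-e_i=\int_{r_i}^{r_{i+1}}(\hat D_i-D_r)\,dr$. Then $\hat q_i-q_i=e_i+\omega_iG_{i-1}$. Since $e_m=0$,

$$\begin{aligned}-|e_0|^2&=\sum_i\big[2\langle G_i,\hat q_i-q_i\rangle+|G_i|^2-2\omega_i\langle G_i,G_{i-1}\rangle\big]\\&\ge\sum_i\big[2\langle G_i,\hat q_i-q_i\rangle-\theta_i|G_i|^2\big].\end{aligned}$$

Lemma 8 and Cauchy–Schwarz give

$$|e_0|^2\le\sum_i\frac2{c_i}\int_{r_i}^{r_{i+1}}\Big[\mathrm{KL}(\pi_r\|\pi_i^*)-\mathrm{KL}(\hat\pi_i\|\pi_i^*)+\frac{\theta_ib_ic_i}2|\hat D_i-D_r|^2\Big]dr. \tag{15}$$

Fix $i$ and $r\in[r_i,r_{i+1}]$, and drop the index $i$ where possible. Put $\ell=r_{i+1}-r_{i-1}$ and $\lambda=4\theta b/c\le1$. The numbers $r_{i-1},c,r_{i+1}$ are within a factor of four of one another, and $|c-r|\le2\ell$.

**Step 2: Removing the numerical state.** Let $\tilde p$ be the density of $cX+\sqrt2\,\xi$. Then
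$$\int e^{|q-cu|^2/4}\,\pi^*(du)=2^{d/2}\,\tilde p(q)/p_c(q).$$
The Gibbs variational inequality and Jensen's inequality yield
$$\tfrac14|q-c\hat D|^2\le\mathrm{KL}(\hat\pi\|\pi^*)+d+\log\frac{\tilde p(q)}{p_c(q)}.$$
Since $c^2|\hat D-D_r|^2\le2|q-c\hat D|^2+2|q-cD_r|^2$, the bracket in (15) is at most

$$\Xi+\lambda d+\tfrac\lambda4|q-cD_r|^2,\qquad\Xi:=\mathrm{KL}(\pi_r\|\pi^*)+\lambda\log\frac{\tilde p(q)}{p_c(q)}. \tag{16}$$

This bound depends only on the exact trajectory.

**Step 3: Entropy of the extrapolated point.** Because $D$ is monotone, the flow toward smaller $s$ is 1-Lipschitz. The map $y(r_i)\mapsto q=(1+\omega)y(r_i)-\omega y(r_{i-1})$ therefore does not decrease distances. Hence $y(r)\mapsto q$ is injective, with an invertible Jacobian $\mathsf J$, and
$$\operatorname{Ent}(q)=\operatorname{Ent}(p_r)+\mathbb E\log|\det\mathsf J|.$$
Both $\mathbb E\log p_c(q)$ and $\mathbb E\log\tilde p(q)$ are at most $-\operatorname{Ent}(q)$. They occur in $\mathbb E\,\Xi$ with weights $1-\lambda$ and $\lambda$. Expanding the KL divergence as in Lemma 9 gives

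$$\mathbb E\,\Xi\le\tfrac12\mathbb E|q-cD_r|^2+\tfrac12c^2M(r)-\tfrac d2-\mathbb E\log|\det\mathsf J|.$$

Write $q-cD_r=\epsilon+\delta$, where $\epsilon=y(r)-rD_r=-\nabla\log p_r(y(r))$ and

$$\delta=q-y(r)-(c-r)D_r=\omega\int_{r_{i-1}}^{r_i}(D_\tau-D_r)\,d\tau-\int_{r_i}^r(D_\tau-D_r)\,d\tau.$$

By (3), $\mathbb E|\epsilon|^2=d-r^2M(r)$. As a function of $y(r)$, the vector $\delta$ is bounded and has bounded derivative. Integration by parts gives
$$\mathbb E\langle\epsilon,\delta\rangle=\mathbb E\operatorname{tr}(\mathsf J-I)-(c-r)rM(r).$$
Consequently,

$$\mathbb E\,\Xi\le\mathbb E\big[\operatorname{tr}(\mathsf J-I)-\log|\det\mathsf J|\big]+\tfrac12\mathbb E|\delta|^2+\tfrac12(c-r)^2M(r). \tag{17}$$

**Step 4: The Jacobian term.** Put $\Phi=\int_{r_{i-1}}^{r_{i+1}}\tau\|\Sigma_\tau\|_F\,d\tau$. For $r_{i-1}\le\tau\le r$, let $K_\tau=\partial y(\tau)/\partial y(r)$. Then $\partial_\tau K_\tau=\tau\Sigma_\tau K_\tau$ and $\|K_\tau\|_{\rm op}\le1$, so $\|I-K_\tau\|_F\le\Phi$. For $K=K_{r_i}$, Liouville's formula gives

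$$\operatorname{tr}(K-I)-\log\det K=\int_{r_i}^r\tau\operatorname{tr}\big(\Sigma_\tau(I-K_\tau)\big)\,d\tau\le\Phi^2.$$

Now $\mathsf J=(I+P)K$, where $P=\omega\big(I-\partial y(r_{i-1})/\partial y(r_i)\big)$. The same estimates show that $\|P\|_F\le2\Phi$ and that the eigenvalues of $P$ have nonnegative real parts. For each such eigenvalue $\nu$, we have $\log|1+\nu|\ge\operatorname{Re}\nu-|\nu|^2/2$. Schur's inequality then gives $\log|\det(I+P)|\ge\operatorname{tr}P-\|P\|_F^2/2$. Therefore

$$\operatorname{tr}(\mathsf J-I)-\log|\det\mathsf J|\le\Phi^2+\operatorname{tr}\big(P(K-I)\big)+\tfrac12\|P\|_F^2\le5\Phi^2.$$

**Step 5: Collecting terms.** By (2) and Lemma 9, respectively,

$$\mathbb E\Phi^2\le\frac\ell2\int_{r_{i-1}}^{r_{i+1}}\tau|M'|\,d\tau,\qquad\mathbb E|\delta|^2\le4\ell\int_{r_{i-1}}^r\mathbb E|D_\tau-D_r|^2d\tau\le C\ell\int_{r_{i-1}}^{r_{i+1}}M\,d\tau.$$

Since $M(s)\le d/s^2$, we also have $\mathbb E|q-cD_r|^2\le2d+2\,\mathbb E|\delta|^2\le Cd$. Substituting these bounds into (17), (16) and (15) proves (10).

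Finally, take the cube-root schedule with regular $w$. Every window $[r_{i-1},r_{i+1}]$ that meets the interior of band $j$ has length at most $CW\varsigma_j/(Nw_j^{1/3})$. Almost every point lies in at most two windows. The integral of $M/s-M'$ over band $j$ is at most $2w_j/\varsigma_j^2$. Summing over the bands gives $CW^3/N^2$. ∎

### A.7 PROOF OF THE FAILURE OF RESIDUAL SCHEDULING

We use the all-or-nothing transition for orthogonal signals (see Niles-Weed & Zadik, 2020), and prove the form we need. Large finite supports also underlie the acceleration lower bound of arXiv:2612.37978.

**Step 1: Construction.** Put $S=4/\delta$ and $t_{\min}=1/(1+2S)$, so that $s$ ranges over $[0,2S]$. Constants $c,C$ depend only on $\delta$. We will choose $k$ large and then $K$ large. Let
$$\Lambda=\sqrt{2\log K},\qquad n=\lceil k^{3/2}\Lambda^2\rceil.$$
Divide $[S,2S]$ into $k$ equal cells with midpoints $s_j^*$, and put $\rho_j=\Lambda/s_j^*$.

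The data have independent parts: $n$ centered Gaussian coordinates of variance 1, another $n$ of variance 2, and $k$ blocks. Block $j$ is $\rho_j$ times a uniformly chosen standard basis vector of $\mathbb R^K$. Write $D^j$ and $M_j$ for its denoiser and loss. Note that $m_2=3n(1+O(k^{-1/2}))$.

**Step 2: Each block turns inside its cell.** Fix $s>0$, and put $\gamma=s/s_j^*$ and $b=s\rho_j=\gamma\Lambda$. By symmetry, suppose the first atom is the true one. Its unnormalized posterior weight is $e^{b^2+b\xi_1}$, and the other weights are $e^{b\xi_i}$.

If $\gamma>1$, then $b+\xi_1>\max_{i>1}\xi_i$ with probability tending to one as $K\to\infty$. Hence $M_j(s)=o(\rho_j^2)$.

If $\gamma<1$, the number of $i>1$ with $\xi_i\ge b$ is binomial with mean $K^{1-\gamma^2-o(1)}$. By Chebyshev's inequality and a Gaussian tail bound, except with probability polynomially small in $K$, this number is at least half its mean and $e^{b\xi_1}\le K^{(1-\gamma^2)/2}$. The expected posterior mass of the true atom is therefore at most $K^{-c'}$, for some $c'=c'(\gamma)>0$ and all large $K$. This gives

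$$\rho_j^2-M_j(s)=\mathbb E|D_s^j|^2\le\rho_j^2K^{-c'}. \tag{18}$$

Thus, for large $K$, the integral of $|M_j'|$ over cell $j$ is at least $\rho_j^2/2$.

**Step 3: The profile for $s\le S$.** For rectified flow, $a=t^{-3}D_s'$, and $1\le t^{-3}\le C$ on our range. A Gaussian coordinate of variance $\lambda$ has
$$D_s=\frac{s\lambda}{1+s^2\lambda}\,y,\qquad D_s'=\frac{\lambda}{(1+s^2\lambda)^2}\,y.$$
In block $j$ all atoms have equal norm, so $(D^j)'=\Sigma^j(y^j+sD^j)$. The formula $\Sigma^j=\rho_j^2(\operatorname{diag}\pi-\pi\pi^\top)$ gives $|\Sigma^jx|\le2\rho_j|D^j|\,|x|_\infty$. Also, $|y^j+sD^j|_\infty$ has $L^2$ norm at most $C\Lambda$. Since $\mathbb E|D_s^j|^2$ increases with $s$, applying (18) at $s=S$ shows that $\mathbb E|(D^j)'|\to0$ uniformly for $s\le S$. Every admissible profile therefore satisfies

$$R\le C\sqrt n\qquad\text{for }s\le S. \tag{19}$$

**Step 4: The profile for $S\le s\le2S$.** After reparameterizing the coefficients, $R\ge\mathbb E|D_s'-Ay-BD_s|$. The two Gaussian groups have different slopes $s\lambda/(1+s^2\lambda)$. Restricting to these groups shows that
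$$|A|+|B|\le C(1+R/\sqrt n).$$
Next, pair the residual with $D^j/\rho_j$, whose norm is at most one. By (3) and (5), applied to block $j$,
$$R\ge\frac{|M_j'|}{2\rho_j}-C(|A|+|B|)\rho_j.$$
Since $\rho_j\le\Lambda\le\sqrt n$, these two inequalities give $R\ge c|M_j'|/\Lambda-C\sqrt n$ for every $j$.

In any grid, some step covers at least a fraction $1/N$ of $[S,2S]$. It contains at least $k/N-2$ cells and has length at least $c/N$ in $t$. By Step 2, the optimal value $V$ of (11) satisfies
$$V\ge\frac cN\Big[c\Big(\frac kN-2\Big)\Lambda-C\sqrt n\Big].$$
We have $\sqrt n\le2k^{3/4}\Lambda$. For large $k$, it follows that $V$ exceeds $Ce^{L_{\max}}\sqrt n$. By (19), $V$ then exceeds the cost of every step contained in $\{s\le S\}$.

**Step 5: The first sampling step is long.** Take a minimizer and delete repeated nodes. We claim that the interval adjacent to $t=1$ has cost $V$.

Suppose its cost is smaller. Lower the highest interior node slightly. The interval below that node now has cost less than $V$, and the interval above it still does by continuity. Lower the next node by a much smaller amount, and continue downward. Each cost depends only on nodes at or below that interval's upper endpoint. At the end, every cost is less than $V$, which contradicts optimality.

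By Step 4, the first sampling step must therefore run from $s=0$ to some $s>S$. There is no node with $t\in(\delta,1)$.

**Step 6: Sampling error.** For a Gaussian coordinate of variance $\lambda$, put $\phi=\arctan(s\sqrt\lambda)$. An Euler step from $s$ to $s'$ multiplies $y$ by $(1+ss'\lambda)/(1+s^2\lambda)$. This is the exact factor times $\cos(\phi'-\phi)$.

On a minimizing grid, the first cosine is at most $1/S$. Comparing the $L^2$ norms of the Gaussian parts gives, for large $k$,
$$W_2\ge(1-1/S)(1-t_{\min})\sqrt{3n}\ge(1-\delta)\sqrt{m_2}.$$

On the uniform grid, use $|d\phi/dt|\le(1+\lambda)/\sqrt\lambda<2.2$. The increments of $\phi$ sum to at most $\pi/2$, so
$$1-\prod\cos(\Delta\phi)\le\tfrac12\sum(\Delta\phi)^2\le2/N.$$
With a shared seed, the Gaussian part contributes $L^2$ error at most $2\sqrt{3n}/N$. Since $|D^j|\le\rho_j$ and $2St_{\min}\le1$, block $j$ contributes at most $2\rho_j$ to the error in $z$. The blocks together contribute at most $2\sqrt k\,\Lambda$, which is at most $\delta\sqrt{m_2}$ for large $k$. ∎

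### A.8 LIMITATIONS AND COMPUTATIONAL COST

**Metric and model.** Theorems 2, 5 and 6 concern the backward error for the population denoiser. Network error enters only through Corollary 3(c). Classifier-free guidance generally destroys the posterior structure and is not covered.

**Solvers.** Minimax optimality is proved for Euler. Theorem 6 transfers the guarantee, but does not show that the same grid is optimal for second-order methods. It does not cover RF-Solver or AB2 in rectified-flow time.

**Empirical scope.** The dimension in Theorem 7 is very large. The theorem rules out a general guarantee for residual scheduling and does not contradict the gains reported by RGS. We ran no experiments.

**Cost.** The cube-root schedule requires the noise-prediction loss at $J$ noise levels and $O(J+N)$ arithmetic operations. It uses no derivatives of the network.
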